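\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PSW}{P_{\rm SW}}
\newcommand{\PC}{P_{\rm C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A local Markov chain equivalent to the Swendsen-Wang dynamics
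up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce the contact dynamics for the random-cluster model. This is
a heat-bath dynamics that treats all edges between two clusters as one
bond and changes at most two edges per step.
We prove that one step of the Swendsen-Wang dynamics is equivalent to
$m$ steps of the contact dynamics, for every graph with $m\ge2$ edges,
all ferromagnetic couplings and every integer number $q\ge2$ of colors.
Precisely, the two Dirichlet forms agree up to a factor $2(q-1)$ in one
direction and $O(\log m\log\log m)$ in the other.
Hence the spectral gaps, and the integrated autocorrelation times of
every observable, agree up to these factors. Ullrich's comparison with
the ordinary single-bond dynamics leaves a factor of order $m\log m$.\\
The main tool is a Poincar\'e inequality for Bernoulli percolation on
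arbitrary graphs, with a logarithmic loss, in which each pair of
adjacent clusters is counted once, however many edges join them.
\end{abstract}

\section{Introduction}

The Swendsen-Wang dynamics (SW) \cite{SW} is a standard method for
simulating the ferromagnetic Potts model. It is hard to analyze because
one step can change the whole configuration. Its speed is known precisely
in special situations, for example for the Ising model on complete
graphs \cite{LNNP}, under strong spatial mixing on $\Z^d$ \cite{BCPSV},
and for the Ising model with an external field on graphs of bounded
degree \cite{CJMYZ}. For general graphs, Ullrich \cite{U1,U2} compared SW
with the single-bond dynamics (SB), a local chain for the random-cluster
model of the type introduced by Sweeny \cite{Sw}. He showed that on a
graph with $m$ edges the spectral gaps satisfy
\begin{equation}\label{eq:ullrich}
\tfrac12\,\lambda(P_{\rm SB})\;\le\;\lambda(\PSW)
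\;\le\;8m\log m\;\lambda(P_{\rm SB}).
\end{equation}
This comparison has become a basic tool. It carries over to SW the
results on local dynamics for the Ising model on all graphs \cite{GJ,FGZ}
and for the random-cluster model on the square lattice \cite{BS}.

Inequality \eqref{eq:ullrich} decides whether SW is rapidly mixing, but
says little about its speed. At a continuous phase transition the inverse
gap of SW is typically observed to be a small power of $m$, which is less
than the loss in \eqref{eq:ullrich}. Simulations also show a qualitative
difference between the two chains: under SB, some global observables
decorrelate in a vanishing fraction of a sweep \cite{DGS}.
The reason is that two large clusters may touch along many edges, and SB
tries each of these edges separately.

In this article we show that, once this multiplicity is removed, the
local dynamics is equivalent to SW up to logarithmic factors. This holds
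on every graph, at every temperature and for every observable.

We begin with the models and the algorithms. Let $G=(V,E)$ be a finite
graph with $m=\abs{E}\ge2$, where loops and parallel edges are allowed.
Fix $p_e\in(0,1)$ for $e\in E$ and write $\theta_e:=p_e/(1-p_e)$.
The \emph{clusters} of $A\subseteq E$ are the vertex sets of the
components of $(V,A)$, and $c(A)$ is their number. For an integer
$q\ge1$ the \emph{random-cluster measure} is
\[
\mu(A)\;:=\;\frac1Z\,q^{c(A)}\prod_{e\in A}\theta_e,
\qquad A\subseteq E,
\]
where $Z$ is the normalizing constant. The case $q=1$ is
\emph{Bernoulli percolation}. For a coloring $\sigma\in\{1,\dots,q\}^V$
let $E(\sigma)$ be the set of monochromatic edges. The joint measure
\[
\nu(\sigma,A)\;:=\;\frac1Z\,\ind\bigl(A\subseteq E(\sigma)\bigr)
\prod_{e\in A}\theta_e
\]
has as marginals $\mu$ and the \emph{Potts measure} $\pi$ with couplings
$-\log(1-p_e)$, see \cite{ES,G}.

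A step of the \emph{Swendsen-Wang dynamics} from $A$ first gives the
clusters of $A$ independent uniform colors. It then forms the new state
by including each monochromatic edge $e$ independently with probability
$p_e$. We write $\PSW$ for the transition matrix.

For distinct clusters $C,C'$ of $B\subseteq E$ let $E(C,C')$ be the set
of all edges of $G$ between them. If this set is nonempty we call it a
\emph{contact} of $B$, and $\cK(B)$ denotes the set of contacts. For
$e\notin B$ let $[e]_B$ be the contact that contains $e$. If there is
none, that is, if both endpoints of $e$ lie in one cluster, let
$[e]_B:=\{e\}$. A step of the \emph{contact dynamics} from $A$ is as
follows.
\begin{enumerate}
\item Choose $e\in E$ uniformly and put $B:=A\setminus e$, $K:=[e]_B$.
\item If $e\notin A$, then with probability $1-1/\abs{K}$ stay at $A$
and end the step.
\item Draw the new state from $\mu$ conditioned on the set
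\begin{equation}\label{eq:cell}
\{B\}\;\cup\;\{B\cup e':\,e'\in K\}.
\end{equation}
\end{enumerate}
We write $\PC$ for the transition matrix. A step changes at most two
edges, and for $\abs{K}=1$ it is the usual heat-bath update of $e$.
If $K$ is a contact and $\theta_e\equiv\theta$, then step 3 leaves the
two clusters apart with probability $q/(q+\theta\abs{K})$. Otherwise it
joins them by one uniformly chosen edge of $K$.

Throughout, $\log$ is the natural logarithm,
\[
\ell\;:=\;\log(2+\log_2m),\qquad
\Lambda\;:=\;220\,\ell\,(1+\log m),
\]
and inequalities between self-adjoint operators on $L_2(\mu)$ are meant
in the sense of quadratic forms. Our main result is the following.

\begin{theorem}\label{th:main}
For every graph with $m\ge2$ edges, all $p_e\in(0,1)$ and every integer
$q\ge2$,
\[
\frac1{2(q-1)}\,\bigl(I-\PC^{\,m}\bigr)\;\le\;I-\PSW
\;\le\;2\Lambda\,\bigl(I-\PC^{\,m}\bigr).
\]
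\end{theorem}

Since this is an inequality between operators, it compares much more
than spectral gaps. By the min-max principle it compares the $k$-th
smallest eigenvalues of $I-\PSW$ and $I-\PC^{\,m}$ for every $k$.
It also compares the quantity that determines the statistical error of a
simulation. For a non-constant $f$ and the stationary chain $(X_t)$ with
transition matrix $P$, this is the \emph{integrated autocorrelation time}
\[
\tau(P,f)\;:=\;\sum_{t\ge0}
\frac{\Cov\bigl(f(X_0),f(X_t)\bigr)}{\Var_\mu(f)}.
\]
For $\eps>0$ let $t_\eps(P)$ be the least $t\ge1$ such that
$\Var_\mu(P^tf)\le\eps$ whenever $\abs{f}\le1$. This time controls mixing
from warm starts, see Section~\ref{sec:gap}.

\begin{corollary}\label{coro:main}
Under the assumptions of Theorem~\ref{th:main} the following hold.
\begin{enumerate}
\item[\rm(i)] The spectral gaps satisfy
\[
\frac1{\Lambda\,m\lambda(\PC)}\;\le\;\frac1{\lambda(\PSW)}
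\;\le\;1+\frac{q-1}{m\lambda(\PC)}.
\]
\item[\rm(ii)] For every non-constant $f$,
\[
\frac1{2\Lambda}\,\tau(\PC^{\,m},f)\;\le\;\tau(\PSW,f)
\;\le\;2(q-1)\,\tau(\PC^{\,m},f).
\]
\item[\rm(iii)] For every $\eps\in(0,1)$,
\begin{align*}
t_{2\eps}(\PSW)&\;\le\;
\bigl\lceil4(q-1)\log(1/\eps)\;t_\eps(\PC^{\,m})\bigr\rceil,\\
t_{2\eps}(\PC^{\,m})&\;\le\;
\bigl\lceil4\Lambda\log(1/\eps)\;t_\eps(\PSW)\bigr\rceil.
\end{align*}
\end{enumerate}
\end{corollary}

We also obtain a description of the gap of SW in which no dynamics
appears. Call $f$ a \emph{cluster observable} if $f(B)$ depends only on
the partition of $V$ into the clusters of $B$. For such $f$ put
\[
\cM(f)\;:=\;\sum_{B\subseteq E}\mu(B)\sum_{K\in\cK(B)}
\bigl(f(B\cup K)-f(B)\bigr)^2.
\]
The inner sum has one term for each pair of adjacent clusters, namely the
squared effect of merging them. Let $\Gamma$ be the least constant
$\Gamma\ge0$ such that $\Var_\mu(f)\le\Gamma\,\cM(f)$ for all cluster
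observables $f$.

\begin{theorem}\label{th:static}
Under the assumptions of Theorem~\ref{th:main},
\[
\frac{\Gamma}{\Lambda}\;\le\;\frac1{\lambda(\PSW)}\;\le\;1+(q-1)\,\Gamma.
\]
\end{theorem}

The harder half of all these results is that SW is not much faster than
the contact dynamics. It rests on the following inequality for
percolation.

\begin{theorem}\label{th:perc}
Let $q=1$. For every graph with $m\ge2$ edges and all $p_e\in(0,1)$ we
have $m\lambda(\PC)\ge1/\Lambda$. In particular, every cluster observable
satisfies
\[
\Var_\mu(f)\;\le\;\Lambda\,\cM(f).
\]
\end{theorem}

The Efron-Stein inequality \cite{EfS} gives the last bound with the
weight $\sum_{e\in K}p_e$ on each contact $K$ in place of $\Lambda$.
This weight can be of order $m$.

Several ideas in the proofs come from earlier work. We follow
\cite{U1,U2} in comparing the chains through the joint measure $\nu$.
The pairwise independence used in Lemma~\ref{lemma:bessel} also underlies
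the bound of Li and Sokal \cite{LS}. Lemma~\ref{lemma:contacts} is a
weighted second-moment version of the two-arm estimate of Aizenman,
Kesten and Newman \cite{AKN}, and its proof uses exploration martingales
as in Hutchcroft's two-ghost inequality \cite{H}.
Lemma~\ref{lemma:self} is a known estimate for self-normalized
martingales, see \cite{BT,PKL}. The passage from linear statistics under
random conditioning to a Poincar\'e inequality, at the price of a
harmonic sum, is close to the local-to-global argument of \cite{CFJMYZ}.
Finally, moving a bridge within its contact is a basis-exchange step, as
in \cite{ALOV}.

The article is organized as follows. Section~\ref{sec:gap} fixes the
notation for reversible chains. Section~\ref{sec:alg} computes the
Dirichlet forms of the two algorithms. We prove Theorem~\ref{th:perc} in
Section~\ref{sec:perc} and the remaining results in
Section~\ref{sec:main}.

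\section{Spectral gap and Dirichlet forms}\label{sec:gap}

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and
the norm of $L_2(\mu)$. All transition matrices $P$ considered below are
irreducible, reversible with respect to $\mu$ and positive semidefinite,
so $0\le P\le I$. The \emph{Dirichlet form} and the \emph{spectral gap}
of $P$ are
\[
\cE_P(f)\;:=\;\ip{f}{(I-P)f},\qquad
\lambda(P)\;:=\;\min_{f\text{ non-constant}}\frac{\cE_P(f)}{\Var_\mu(f)}.
\]
On functions of mean zero $I-P$ is invertible, and for such $f\neq0$
\begin{equation}\label{eq:tau}
\tau(P,f)\;=\;\ip{f}{(I-P)^{-1}f}\big/\norm{f}^2.
\end{equation}
If the initial distribution has density $\rho$ with respect to $\mu$,
then by the Cauchy-Schwarz inequality its total variation distance from
$\mu$ after $t_\eps(P)$ steps is at most $\frac12\norm{\rho}\sqrt\eps$.

The next lemma expresses $m$ steps of a chain in terms of one step.

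\begin{lemma}\label{lemma:sweep}
Let $R(f):=\min_g\bigl\{\norm{f-g}^2+m\,\cE_P(g)\bigr\}$. Then
\[
R(f)\;\le\;\cE_{P^m}(f)\;\le\;2R(f).
\]
\end{lemma}

\begin{proof}
Expand $f$ in an orthonormal eigenbasis of $I-P$, with coefficients $f_i$
and eigenvalues $x_i\in[0,1]$. Minimizing in each coordinate gives
$R(f)=\sum_if_i^2\,mx_i/(1+mx_i)$. It remains to note that for
$x\in[0,1]$
\[
\frac{mx}{1+mx}\;\le\;1-e^{-mx}\;\le\;1-(1-x)^m
\;\le\;\min\{1,mx\}\;\le\;\frac{2mx}{1+mx}.\qedhere
\]
\end{proof}

\section{Representation of the algorithms}\label{sec:alg}

Under $\nu$, given $A$, the clusters have independent uniform colors.
Given $\sigma$, the set $A$ is Bernoulli percolation on
$G_\sigma:=(V,E(\sigma))$. Hence
\begin{equation}\label{eq:SW}
\PSW f\;=\;\E_\nu\bigl[\,\E_\nu[f\mid\sigma]\bigm|A\,\bigr].
\end{equation}
It follows that $0\le\PSW\le I$, that $\PSW f$ is a cluster observable
for every $f$, and that
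\begin{equation}\label{eq:ESW}
\cE_{\PSW}(f)\;=\;\sum_\sigma\pi(\sigma)\,
\Var_{\nu(\cdot\mid\sigma)}(f).
\end{equation}

We turn to the contact dynamics. Call a set of the form \eqref{eq:cell},
with $K=[e]_B$ for some $e\notin B$, a \emph{cell} with bottom $B$.
Define
\begin{equation}\label{eq:D}
\cD(f)\;:=\;\sum_{\text{cells }\phi}\;\min_{c\in\R}\;
\sum_{A\in\phi}\mu(A)\,\bigl(f(A)-c\bigr)^2.
\end{equation}
The minimum is attained at $c_\phi:=\E_\mu[f\mid\phi]$.

\begin{lemma}\label{lemma:repr}
For every $q\ge1$ the matrix $\PC$ is irreducible, reversible with
respect to $\mu$ and positive semidefinite, and
\begin{enumerate}
\item[\rm(i)] $m\,\cE_{\PC}(f)=\cD(f)$ for every $f$,
\item[\rm(ii)] $\cD(f)\le\cM(f)$ for every cluster observable $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
A state $A$ lies in one cell with bottom $A\setminus e$ for each
$e\in A$. It lies in one cell with bottom $A$ for each of the distinct
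sets $[e]_A$, $e\notin A$, and in no other cell. Thus $A$ lies in at most
$m$ cells. By steps 1 and 2, each of them is resampled with probability
exactly $1/m$. With the orthogonal projections
$Q_\phi f:=c_\phi\ind_\phi$ this gives
\[
\PC\;=\;\frac1m\sum_\phi Q_\phi
\;+\;\Bigl(1-\frac1m\sum_\phi\ind_\phi\Bigr),
\]
where the last term is multiplication by a nonnegative function. So $\PC$
is self-adjoint and positive semidefinite. Moreover
$m(I-\PC)=\sum_\phi(\ind_\phi-Q_\phi)$, which is (i). Every change of a
single edge has positive probability, so $\PC$ is irreducible.

For (ii) choose $c=f(B\cup K)$ in \eqref{eq:D}. If $K$ is a contact, only
the bottom of the cell contributes. Otherwise $f$ is constant on the
cell.
\end{proof}

\section{Proof of Theorem~\ref{th:perc}}\label{sec:perc}

In this section $q=1$, and $B$ denotes Bernoulli percolation on a graph
with \emph{at most} $m$ edges. This lets us apply the results to
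subgraphs and contractions with the same $\ell$ and $\Lambda$. Note that
$\ell\ge\log3>1$. We first show that contacts cannot carry much weight on
average. We then apply this after revealing a random part of the
configuration.

\subsection{Technical lemmas}

For $a\in\R^E$ put $a(K):=\sum_{e\in K}a_e$ and
\[
Z_e\;:=\;a_e\Bigl(\frac{\ind(e\in B)}{p_e}-1\Bigr),\qquad
s_e\;:=\;\E Z_e^2\;=\;\frac{a_e^2}{\theta_e},\qquad
w_e\;:=\;Z_e^2+s_e.
\]
The $Z_e$ are independent and centered, and $Z_e=-a_e$ if $e\notin B$.
An \emph{exploration} reveals the states of distinct edges one at a time.
The choice of the next edge, and the decision to stop, may depend on the
states seen so far.

\begin{lemma}\label{lemma:self}
Let $M$ and $W$ be the sums of $Z_e$ and $w_e$, respectively, over the
edges revealed by an exploration. Then for every $u>0$
\[
\E\left[\sqrt{\frac{u}{u+W}}\;
\exp\left(\frac{M^2}{2(u+W)}\right)\right]\;\le\;1.
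\]
\end{lemma}

\begin{proof}
We have $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. For $x\ge0$ this
follows from $x-x^2/2\le\log(1+x)$, and for $x\le0$ from
$e^x\le1+x+x^2/2$. Therefore, for $t\in\R$,
\[
\E\exp\bigl(tZ_e-t^2w_e/2\bigr)
\;\le\;\bigl(1+t^2s_e/2\bigr)\,e^{-t^2s_e/2}\;\le\;1.
\]
Given the past of the exploration, the next edge still has its original
law. The product of these factors along the exploration is thus a
supermartingale, and $\E\exp(tM-t^2W/2)\le1$. Integrating over $t$
against the centered normal law with variance $1/u$ gives the claim.
\end{proof}

For a cluster $C$ let $E_C$ be the set of edges with at least one
endpoint in $C$. Put
\[
h(C)\;:=\;\sum_{e\in E_C}Z_e,\qquad s\;:=\;\sum_{e\in E}s_e.
\]

\begin{lemma}\label{lemma:clusters}
If all $a_e$ are positive, then $\E\sum_Ch(C)^2\le90\,\ell\,s$, where the
sum runs over the clusters of $B$.
\end{lemma}

\begin{proof}
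Let $w(C):=\sum_{e\in E_C}w_e$ and $w:=\sum_{e\in E}w_e$, and let $C_x$
be the cluster of the vertex $x$. Distributing $h(C)^2$ over the edges of
$E_C$ in proportion to $w_e$ gives
\begin{equation}\label{eq:distribute}
\sum_Ch(C)^2\;\le\;\sum_{e\in E}w_e\sum_{x\in e}\frac{h(C_x)^2}{w(C_x)},
\end{equation}
where $x$ runs over the at most two endpoints of $e$.

Fix $e$ and $x\in e$. Let $\E_e$ denote expectation given the state of
$e$, which determines $Z_e$ and $w_e$. Explore $C_x$ by revealing, as long
as possible, an edge other than $e$ with an endpoint already known to be
connected to $x$. This reveals exactly $E_{C_x}\setminus e$. So
Lemma~\ref{lemma:self} holds under $\E_e$ with
\[
M=h(C_x)-Z_e,\qquad W=w(C_x)-w_e.
\]
Put $X:=M^2/w(C_x)$ and $J:=\lfloor\log_2(w(C_x)/w_e)\rfloor\ge0$.
For an integer $j\ge0$ take $u=2^jw_e$. On the event $\{J=j\}$ we have
$u\le w(C_x)<2u$, hence $u+W\le2w(C_x)$ and $u+W\le3u$. Consequently
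\[
\E_e\bigl[e^{X/4}\,\ind(J=j)\bigr]\;\le\;\sqrt3.
\]
As $\sum_{j\ge0}(j+2)^{-2}\le1$, we get
$\E_e[e^{X/4}(J+2)^{-2}]\le\sqrt3$. By Jensen's inequality,
\[
\E_eX\;\le\;2\log3+8\,\E_e\log(J+2).
\]
Since $Z_e^2\le w(C_x)$, we have $h(C_x)^2/w(C_x)\le2+2X$. Also
$J\le\log_2(w/w_e)$ and $2+4\log3\le6.4$. Inserting this in
\eqref{eq:distribute} yields
\[
\E\sum_Ch(C)^2\;\le\;2\,\E\sum_{e\in E}w_e
\Bigl(6.4+16\log\bigl(2+\log_2(w/w_e)\bigr)\Bigr).
\]
The function $y\mapsto\log(2+\log_2y)$ is concave and increasing on
$[1,\infty)$. For each fixed $B$, Jensen's inequality with the weights
$w_e/w$ therefore gives
\[
\sum_{e\in E}w_e\log\bigl(2+\log_2(w/w_e)\bigr)\;\le\;\ell\,w.
\]
Finally $\E w=2s$, and $4(6.4+16\ell)\le90\ell$.
\end{proof}

\begin{lemma}\label{lemma:contacts}
For every $a\in\R^E$,
\[
\E\sum_{K\in\cK(B)}a(K)^2\;\le\;110\,\ell\,
\sum_{e\in E}\frac{a_e^2}{\theta_e}.
\]
\end{lemma}

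\begin{proof}
By taking absolute values and by continuity, we may assume that all $a_e$
are positive. Order the vertices, and list the clusters as
$C_1,C_2,\dots$ according to their first vertices. Let $h'(C_i)$ be the
sum of $Z_e$ over $E_{C_i}\setminus\bigcup_{j<i}E_{C_j}$.

Exploring the clusters in this order reveals every edge exactly once.
The partial sums of the $Z_e$ along this exploration form a martingale,
and the $h'(C_i)$ are its increments between successive stopping times.
By orthogonality of increments,
\[
\E\sum_ih'(C_i)^2\;=\;\E\Bigl(\sum_{e\in E}Z_e\Bigr)^2\;=\;s.
\]
The edges counted in $h(C_i)$ but not in $h'(C_i)$ are those that join
$C_i$ to an earlier cluster. None of them is in $B$, so
\[
h'(C_i)-h(C_i)\;=\;\sum_{j<i}a\bigl(E(C_i,C_j)\bigr).
\]
The terms on the right are nonnegative, and each contact occurs for
exactly one pair $j<i$. Hence
\[
\sum_{K\in\cK(B)}a(K)^2\;\le\;\sum_i\bigl(h'(C_i)-h(C_i)\bigr)^2.
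\]
By the triangle inequality and Lemma~\ref{lemma:clusters}, the
expectation of the right side is at most
$(\sqrt s+\sqrt{90\ell s})^2\le110\,\ell\,s$.
\end{proof}

\subsection{Proof}

By Lemma~\ref{lemma:repr} it suffices to show that every $f$ satisfies
\begin{equation}\label{eq:poincare}
\Var(f)\;\le\;\Lambda\,\cD(f).
\end{equation}

\emph{Step 1: splitting the increments.}
Let $K\in\cK(B)$ and let $\phi$ be the corresponding cell. For $e\in K$
put
\[
b_e(B)\;:=\;b(B,K)\;:=\;c_\phi-f(B),\qquad
r_e(B)\;:=\;f(B\cup e)-c_\phi.
\]
If $e\notin B$ lies in no contact, put $b_e(B):=0$ and
$r_e(B):=f(B\cup e)-f(B)$. If $e\in B$, put $b_e(B):=r_e(B):=0$.
In all cases
\begin{equation}\label{eq:split}
b_e(B)+r_e(B)\;=\;\ind(e\notin B)\,\bigl(f(B\cup e)-f(B)\bigr).
\end{equation}
Since $q=1$, we have $\mu(B\cup e)=\theta_e\mu(B)$ for $e\notin B$.
The cell of a contact therefore contributes
$\mu(B)\bigl(b(B,K)^2+\sum_{e\in K}\theta_er_e(B)^2\bigr)$ to
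\eqref{eq:D}. Any other cell $\{B,B\cup e\}$ contributes
$\mu(B)\,p_e\,r_e(B)^2$. As $\theta_e\ge p_e$, we obtain
\begin{equation}\label{eq:Dsplit}
\cD(f)\;\ge\;\E\sum_{K\in\cK(B)}b(B,K)^2\;+\;\sum_{e\in E}p_e\,\E r_e^2.
\end{equation}

\emph{Step 2: a formula for the variance.}
Let $\chi_e:=(\ind(e\in B)-p_e)/\sqrt{p_e(1-p_e)}$. The products
$\chi_U:=\prod_{e\in U}\chi_e$, $U\subseteq E$, form an orthonormal
basis, and we write $f=\sum_U\widehat f(U)\chi_U$.

For $t\in(0,1)$ let $S\subseteq E$ contain each edge independently with
probability $t$, independently of $B$. Let $\E'$ denote expectation given
$S$ and $B\setminus S$, and define
\[
\Phi(t)\;:=\;\E\sum_{e\in S}\bigl(\E'[f\chi_e]\bigr)^2.
\]
For $e\in S$ we have
$\E'[f\chi_e]=\sum_{U:\,U\cap S=\{e\}}\widehat f(U)\chi_{U\setminus e}$.
Hence
\[
\Phi(t)\;=\;\sum_U\widehat f(U)^2\;\PP\bigl(\abs{U\cap S}=1\bigr)
\;=\;\sum_{U\neq\varnothing}\widehat f(U)^2\,\abs{U}\,t\,(1-t)^{\abs{U}-1},
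\]
and so
\begin{equation}\label{eq:var}
\Var(f)\;=\;\int_0^1\Phi(t)\,\frac{dt}{t}.
\end{equation}

\emph{Step 3: bounding $\Phi(t)$.}
Fix $S$ and $B\setminus S$. For $e\in S$, integrating over the state of
$e$ and using \eqref{eq:split} gives
\[
\E'[f\chi_e]
\;=\;\sqrt{p_e(1-p_e)}\;\E'\bigl[f(B\cup e)-f(B\setminus e)\bigr]
\;=\;\sqrt{\theta_e}\;\E'[b_e+r_e].
\]
As $r_e$ vanishes when $e\in B$, the Cauchy-Schwarz inequality gives
$\theta_e(\E'r_e)^2\le p_e\,\E'r_e^2$. Thus
\begin{equation}\label{eq:level}
\sum_{e\in S}\bigl(\E'[f\chi_e]\bigr)^2
\;\le\;2Y+2\sum_{e\in S}p_e\,\E'r_e^2,
\qquad Y:=\sum_{e\in S}\theta_e\,(\E'b_e)^2.
\end{equation}
To bound $Y$, put $a_e:=\theta_e\,\E'b_e$ for $e\in S$. These numbers are
constants under $\E'$. Since $b_e$ is constant on each contact,
\[
Y\;=\;\sum_{e\in S}\frac{a_e^2}{\theta_e}
\;=\;\sum_{e\in S}a_e\,\E'b_e
\;=\;\E'\sum_{K\in\cK(B)}b(B,K)\,a(K\cap S).
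\]
Contract the edges of $B\setminus S$ and delete the other edges outside
$S$. Under $\E'$ the set $B\cap S$ is Bernoulli percolation on the
resulting graph. Its clusters correspond to those of $B$, so its contacts
are exactly the nonempty sets $K\cap S$ with $K\in\cK(B)$.
Lemma~\ref{lemma:contacts} on this graph gives
$\E'\sum_Ka(K\cap S)^2\le110\,\ell\,Y$. By the Cauchy-Schwarz inequality,
\[
Y^2\;\le\;110\,\ell\,Y\cdot
\E'\sum_{K\in\cK(B)}\ind(K\cap S\neq\varnothing)\,b(B,K)^2.
\]
If $Y>0$ we divide by $Y$, and otherwise there is nothing to bound.
We insert the result in \eqref{eq:level} and take expectations. As $S$ is
independent of $B$,
\[
\Phi(t)\;\le\;220\,\ell\;\E\sum_{K\in\cK(B)}
\bigl(1-(1-t)^{\abs{K}}\bigr)\,b(B,K)^2
\;+\;2t\sum_{e\in E}p_e\,\E r_e^2.
\]

\emph{Step 4: integration.}
For $1\le N\le m$,
\[
\int_0^1\frac{1-(1-t)^N}{t}\,dt\;=\;\sum_{j=1}^N\frac1j\;\le\;1+\log m.
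\]
Together with \eqref{eq:var} this gives
\[
\Var(f)\;\le\;\Lambda\;\E\sum_{K\in\cK(B)}b(B,K)^2
\;+\;2\sum_{e\in E}p_e\,\E r_e^2.
\]
Now \eqref{eq:poincare} follows from \eqref{eq:Dsplit}, and
Theorem~\ref{th:perc} is proved.\qed

\begin{remark}
Take $f=\abs{C_o}$, the size of the cluster of a fixed vertex $o$.
Then Theorem~\ref{th:perc} gives, on every graph with $m\ge2$ edges and
for all parameters,
\[
\Var\abs{C_o}\;\le\;\Lambda\;\E\sum_{C\neq C_o}\abs{C}^2.
\]
So the fluctuations of a giant cluster are controlled by the
susceptibility of the remaining clusters.
\end{remark}

\begin{remark}
The graph structure is essential. Contacts can be defined for any
matroid, as the parallel classes after contracting $B$. Consider the
uniform matroid of rank $m/2$, for even $m$, with $p_e=1/2$ and
$f=\ind(\abs{B}\ge m/2)$. Then $\Var(f)$ is of order one, whereas
$\cM(f)=\PP(\abs{B}=m/2-1)$ is of order $m^{-1/2}$.
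\end{remark}

\section{Proof of Theorems \ref{th:main} and \ref{th:static}}
\label{sec:main}

From now on $q\ge2$. We prove one estimate in each direction and then
combine them.

\subsection{Comparison of the Dirichlet forms}

\begin{lemma}\label{lemma:upper}
Every $f$ satisfies $\cE_{\PSW}(f)\le\Lambda\,\cD(f)$.
\end{lemma}

\begin{proof}
Fix $\sigma$. If $B\subseteq E(\sigma)$, then the clusters of $B$ are
monochromatic. Each contact of $B$ in $G$ is therefore contained in
$E(\sigma)$ or disjoint from it. It follows that every cell of $G_\sigma$
is also a cell of $G$.

Apply \eqref{eq:poincare} to the percolation measure
$\nu(\cdot\mid\sigma)$ on $G_\sigma$. In each cell use the constant
$c_\phi=\E_\mu[f\mid\phi]$, which does not depend on $\sigma$. Adding
nonnegative terms for the remaining cells of $G$, we get
\[
\Var_{\nu(\cdot\mid\sigma)}(f)\;\le\;\Lambda
\sum_{\text{cells }\phi\text{ of }G}\;\sum_{A\in\phi}
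\nu(A\mid\sigma)\,\bigl(f(A)-c_\phi\bigr)^2.
\]
Multiply by $\pi(\sigma)$ and sum over $\sigma$. The claim follows from
\eqref{eq:ESW} and $\sum_\sigma\pi(\sigma)\nu(A\mid\sigma)=\mu(A)$.
\end{proof}

In the other direction we first smooth $f$ by one step of SW.

\begin{lemma}\label{lemma:bessel}
Every $f$ satisfies
\[
\cD(\PSW f)\;\le\;\cM(\PSW f)\;\le\;(q-1)\ip{f}{(\PSW-\PSW^2)f}.
\]
\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lemma:repr}(ii). For the second let
$F:=\E_\nu[f\mid\sigma]$ and $g:=\PSW f$. Let $\E_B$ and $\Var_B$ refer
to a uniform coloring of the clusters of $B$, so that $g(B)=\E_BF$.
For a contact $K=E(C,C')$ of $B$ put
\[
\xi_K\;:=\;q\,\ind\bigl(\sigma(C)=\sigma(C')\bigr)-1.
\]
Then $\E_B\xi_K=0$ and $\E_B\xi_K^2=q-1$. If $K'\neq K$, then one of
$C,C'$ is not among the two clusters of $K'$. Averaging over its color
shows that $\E_B[\xi_K\xi_{K'}]=0$.

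A uniform coloring of the clusters of $B\cup K$ is a uniform coloring of
the clusters of $B$ conditioned on $\sigma(C)=\sigma(C')$. Hence
$g(B\cup K)-g(B)=\E_B[F\xi_K]$, and Bessel's inequality gives
\[
\sum_{K\in\cK(B)}\bigl(g(B\cup K)-g(B)\bigr)^2\;\le\;(q-1)\Var_B(F).
\]
By \eqref{eq:SW}, the $\mu$-average of $\Var_B(F)$ is
\[
\E_\nu F^2-\norm{g}^2\;=\;\ip{f}{\PSW f}-\ip{f}{\PSW^2f}.\qedhere
\]
\end{proof}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $R(f):=\min_g\{\norm{f-g}^2+\cD(g)\}$. By Lemmas~\ref{lemma:sweep}
and \ref{lemma:repr}(i),
\begin{equation}\label{eq:R}
R(f)\;\le\;\ip{f}{(I-\PC^{\,m})f}\;\le\;2R(f).
\end{equation}
Choosing $g=\PSW f$, and using Lemma~\ref{lemma:bessel} and $q-1\ge1$, we
obtain
\[
R(f)\;\le\;(q-1)\ip{f}{\bigl((I-\PSW)^2+\PSW-\PSW^2\bigr)f}
\;=\;(q-1)\,\cE_{\PSW}(f).
\]
With \eqref{eq:R} this is the lower bound on $I-\PSW$. For the upper
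bound, $0\le I-\PSW\le I$ and Lemma~\ref{lemma:upper} give, for every $g$,
\[
\cE_{\PSW}(f)\;\le\;2\,\cE_{\PSW}(f-g)+2\,\cE_{\PSW}(g)
\;\le\;2\Lambda\bigl(\norm{f-g}^2+\cD(g)\bigr).
\]
Minimize over $g$ and use \eqref{eq:R} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:static}]
Write $\lambda=\lambda(\PSW)$. For a cluster observable $f$,
Lemmas~\ref{lemma:upper} and \ref{lemma:repr}(ii) give
$\lambda\Var_\mu(f)\le\Lambda\,\cM(f)$. Hence $\Gamma\le\Lambda/\lambda$.

The other bound is trivial if $\lambda=1$. Otherwise let $f$ have mean
zero and norm one, with $\PSW f=(1-\lambda)f$. Since $\PSW f$ is a cluster
observable, Lemma~\ref{lemma:bessel} gives
\[
(1-\lambda)^2\;=\;\Var_\mu(\PSW f)\;\le\;\Gamma\,\cM(\PSW f)
\;\le\;\Gamma\,(q-1)\,\lambda\,(1-\lambda).
\]
Dividing by $\lambda(1-\lambda)$ yields $1/\lambda\le1+(q-1)\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:main}]
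(i) Lemma~\ref{lemma:upper} gives
$\lambda(\PSW)\le\Lambda\,m\lambda(\PC)$. Lemma~\ref{lemma:repr} gives
$\Gamma\le1/(m\lambda(\PC))$, so the second inequality follows from
Theorem~\ref{th:static}.

(ii) Inversion reverses the order of positive definite operators.
Apply this to Theorem~\ref{th:main} on the functions of mean zero, and
use \eqref{eq:tau}.

(iii) Let $P,Q$ be the two chains in either order. By
Theorem~\ref{th:main} we have $I-Q\le c\,(I-P)$ with $c=2(q-1)$ or
$c=2\Lambda$. Let $T=t_\eps(Q)$ and $\abs{f}\le1$. Since
$I-Q^{2T}\le2T(I-Q)$ and $I-P\le I-P^2$,
\[
\Var_\mu(f)-\eps\;\le\;\ip{f}{(I-Q^{2T})f}
\;\le\;2cT\bigl(\Var_\mu(f)-\Var_\mu(Pf)\bigr).
\]
Equivalently,
\[
\Var_\mu(Pf)-\eps\;\le\;\Bigl(1-\frac1{2cT}\Bigr)
\bigl(\Var_\mu(f)-\eps\bigr).
\]
As $\abs{Pf}\le1$, we may iterate and obtain
$\Var_\mu(P^tf)\le\eps+e^{-t/(2cT)}$. This is at most $2\eps$ for
$t\ge2cT\log(1/\eps)$.
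\end{proof}

\begin{remark}
The results also cover spin observables. Let $\widetilde P_{\rm SW}$ be
SW viewed as a chain on colorings, which has the same spectral gap as
$\PSW$. For a function $F$ of the coloring put $g:=\E_\nu[F\mid A]$. Then
$\E_\pi[F\,\widetilde P_{\rm SW}^{\,t}F]=\ip{g}{\PSW^{\,t-1}g}$ for
$t\ge1$. So, if $g$ is non-constant,
\[
\tau(\widetilde P_{\rm SW},F)\;=\;1+\frac{\Var_\mu(g)}{\Var_\pi(F)}\;
\tau(\PSW,g),
\]
and Corollary~\ref{coro:main}(ii) applies to the last factor.
\end{remark}

\section{Conclusion}

We have shown that, for fixed $q$ and up to logarithmic factors, a
Swendsen-Wang step is worth one local update for each pair of adjacent
clusters and one for each edge within a cluster. On boxes or tori of any
dimension, SW and sweeps of the contact dynamics therefore have the same
dynamic critical exponents, whenever these exist. This applies to the
inverse gap and to the integrated autocorrelation time of any observable.
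We do not compute any such exponent here.

The comparison concerns $L_2$ quantities and warm starts. It does not
show that worst-case mixing times agree up to logarithmic factors.
It also counts steps and not running time, since a step of the contact
dynamics has to identify a contact.

The logarithms enter only through Theorem~\ref{th:perc}, and we do not
know whether they are necessary. A bound $m\lambda(\PC)\ge c>0$ for
Bernoulli percolation on all graphs would give Theorem~\ref{th:main} with
constants that depend only on $q$.

\end{document}
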